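# A hierarchical multi-block method that meets the cut-set bound, up to logarithmic factors, for smooth strongly convex decentralized consensus optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication is the scarce resource of a networked multi-agent system, yet the complexity theory of decentralized consensus optimization mostly counts rounds rather than messages. This article determines, up to logarithmic factors, which message budgets on the links of an arbitrary network suffice for optimization. Suppose that $L$ agents hold $M$-smooth convex functions whose average is $\mu$-strongly convex, and let $\kappa=M/\mu$. For the standard class of zero-respecting methods, a group $S$ of at most half of the agents must, in the worst case, send on the order of $\sqrt{\kappa|S|/L}$ vectors to the others per digit of accuracy. We prove that these cut-set bounds are the only obstruction: any integer link budgets satisfying all of them suffice after multiplication by $O(\log^6(\kappa L))$. The proof uses a new randomized multi-block method with hierarchically organized multipliers. It assumes a known graph, a common random seed, and reliable links. Consider a randomly deployed planar network whose communication range exceeds the connectivity threshold by a sufficient constant factor. With high probability, every agent then handles only $1+\sqrt{\kappa/L}$ vectors per digit, up to logarithmic factors, however the data are placed.

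## 1 Introduction

In a wireless sensor network, each transmission drains a battery and occupies a channel. A designer therefore needs to know how much traffic an optimization task imposes on each link and each agent, and how this traffic changes as the network grows.

We study this question for *decentralized consensus optimization*, in which $L$ agents solve

$$\min_{x\in\mathbb R^N}\ F(x)=\frac1L\sum_{i=1}^L f_i(x) \tag{1}$$

and only agent $i$ has access to the convex function $f_i$.

Ling, Tao, Yin, and Yuan [1] solved (1) by a multi-block alternating direction method (MB-ADM). From experiments with 50 and 200 randomly deployed agents, they inferred that the traffic per agent does not grow with $L$. This cannot persist for MB-ADM on larger networks of the same density, because every agent transmits in every iteration while information advances only one hop. The underlying question remains: *how little traffic is enough, and on which links?*

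### Related study

Linear convergence of the decentralized two-block ADM was established in [2]. The optimal number of communication rounds was found in [3] and attained with gradient steps in [4]; see [5] for recent lower bounds. Let $\kappa$ be the condition number of the problem and $\chi$ that of the gossip matrix. The optimal gossip methods send about $\sqrt{\kappa\chi}$ vectors over every link per digit of accuracy. Accelerated gradient descent over a spanning tree sends about $\sqrt\kappa$ over every link of the tree [3].

The closest earlier results concern two special networks. For two agents, $\sqrt\kappa$ is optimal [6]. For a star, accelerated finite-sum methods [7–9] send $1+\sqrt{\kappa/L}$ vectors per link, matching the oracle lower bound of [10]. These methods sample agents independently, which is expensive on other graphs. On a planar grid each sample costs about $\sqrt L$ hops, so the gain is lost. Incremental and token methods [11–13] move between neighbors instead, and the bounds for random walks deteriorate when the walk mixes slowly.

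For average consensus on planar random networks, an order-optimal message count was obtained in [14]. Minimum cuts govern the time complexity of stochastic nonconvex optimization under bandwidth constraints [15]. An ADM for hierarchical networks is studied in [16]. Cut arguments are also standard in multiparty communication complexity [17]. To our knowledge, the feasible link budgets for (1) have not been characterized, even on trees.

### Our contribution

We consider smooth convex $f_i$ with a strongly convex average, and assume no similarity between them.

A direct adaptation of the two-agent argument in [6] gives a lower bound for every cut, valid for zero-respecting methods (Theorem 1). Our main result is that **a single method meets all of these bounds simultaneously, on every graph**, up to logarithmic factors (Theorem 2). The results for two agents and for stars are the two extreme cases. On planar grids and sufficiently connected planar random networks, the traffic per agent falls from $\sqrt\kappa$ to $1+\sqrt{\kappa/L}$, again up to logarithmic factors.

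The new ingredient is a multi-block iteration that visits its $n$ blocks in a strongly correlated order. It enters an interval of $m$ blocks only $O(\sqrt m)$ times per $n$ steps on average. Nevertheless, it needs only $O(n\log n)$ steps per digit on blocks with condition number $n$.

Several other ingredients are borrowed:

- The local step has the form used in MB-ADM and Point-SAGA [8], and our damping resembles the negative momentum of [9].
- The outer loop uses the gradient correction of [18,19] and a stability argument as in [20].
- The routing uses Räcke's decomposition [21,22].

### Paper organization

Section 2 gives the model and the cut-set bound. Section 3 describes the method, and Section 4 analyzes its convergence. Section 5 proves the main theorem and derives its consequences for scalability. Section 6 concludes. The longer proofs are in Appendix 1.

## 2 Problem formulation and the cut-set bound

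### Problem formulation

The agents form a connected undirected graph with $L\ge2$ vertices. Each $f_i$ is convex and $M$-smooth, meaning that its gradient is $M$-Lipschitz. The average $F$ is $\mu$-strongly convex, with minimizer $x^*$. We write

$$\kappa=M/\mu\ge2,\qquad \Lambda=\ln(\kappa L),\qquad \Delta(x)=F(x)-F(x^*).$$

A method *reaches accuracy* $\varepsilon\in(0,\frac12]$ if the output $x^{(i)}$ of every agent satisfies $\mathbb E\Delta(x^{(i)})\le\varepsilon\Delta(0)$.

A message is one vector in $\mathbb R^N$, and a relayed message is counted on every link that it traverses. As in [1], links are reliable, messages are not quantized, and local minimizations are exact. We also assume that the agents know the graph, $M$, $\mu$, and the link budgets, and that they share a random seed. All constants hidden by $O(\cdot)$ are absolute.

For a nonempty proper set $S$ of agents, let $\partial S$ be the set of links leaving it. Its *demand* is

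$$D(S)=\sqrt{\frac{\kappa\,\min\{|S|,\,L-|S|\}}{L}}.$$

### The cut-set bound

A lower bound requires some restriction on methods, since a real number can encode an entire function. We use a version of the zero-respecting model [23], as is usual in this setting [3,5,6].

Call a set $J$ of coordinates *closed* for $f_i$ if $\nabla f_i$ maps vectors supported in $J$ to vectors supported in $J$. A method is *zero-respecting* if every vector held by agent $i$ is supported in the smallest closed set that contains the supports of the messages it has received.

This allows randomization, adaptive schedules, and unlimited local computation with linear combinations, gradients, and proximal steps. It includes MB-ADM and the method of Section 3.

**Theorem 1 (cut-set bound).** *Let $S_1,\dots,S_\nu$ be nonempty sets of at most $L/2$ agents, and let $\varepsilon\in(0,\frac12]$. In a sufficiently large dimension, there are $\mu$-strongly convex, $M$-smooth quadratics $f_i$ with the following property. For every zero-respecting method that reaches accuracy $\varepsilon$, and every $k$, the expected number of transmissions made in $S_k$ and received outside $S_k$ is at least*

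$$\frac{D(S_k)}8\,\ln\frac1{2\nu\varepsilon}-1.$$

*This holds even if a broadcast counts as one transmission.*

The proof is given in Appendix 1.

## 3 The hierarchical multi-block method

### The method for a sum of blocks

Let $n=4^K$ with $K\ge1$. We first describe how to minimize $\sum_{s=1}^n h_s$, where every *block* $h_s$ is $1$-smooth and $\frac1n$-strongly convex.

For $j=0,\dots,K$, divide $\{1,\dots,n\}$ into consecutive intervals of length $4^j$, called the *clusters of level $j$*. They form a tree in which every cluster of positive level has four children. Every cluster $Q$ other than the root has a multiplier $y_Q\in\mathbb R^N$, initially zero. Set

$$\eta=\frac1{8K},\qquad \theta=1-\eta,\qquad \tau_j=(2\theta)^j.$$

The procedure $\mathrm{Visit}(P,x,\ell)$ takes a cluster $P$, a point $x$, and an accumulated multiplier $\ell$. It returns two vectors.

**Step 1: Updating one block.** If $P=\{s\}$, return $(p,p)$, where

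$$p=\arg\min_u\ h_s(u)-\langle\ell,u\rangle+\tfrac12\|u-x\|^2. \tag{2}$$

**Step 2: Visiting two children.** Otherwise, let $P$ have level $j+1$ and put $x_0=x$. For $k=1,2$, draw a child $Q_k$ of $P$ uniformly and independently, and compute

$$(x_k,p_k)=\mathrm{Visit}(Q_k,\ x_{k-1},\ \ell+y_{Q_k}).$$

After each of these two calls, update the multiplier of every child $Q$ of $P$:

$$y_Q\leftarrow y_Q-\frac{\eta}{8\tau_j}\Big(\mathbf 1_{\{Q=Q_k\}}-\frac14\Big)(p_k-x_{k-1}). \tag{3}$$

**Step 3: Damping.** Return $\big(\eta x_0+\theta x_2,\ \tfrac12(p_1+p_2)\big)$.

A *sweep* replaces $x$ by the first output of $\mathrm{Visit}(\text{root},x,0)$. It performs $\sqrt n$ block updates. The multipliers persist between sweeps.

### The method for decentralized consensus optimization

Fix a linear order of the agents, to be chosen in Section 5. An *interval* of agents is a set that is consecutive in this order. Let $n=4^K$ be the smallest power of $4$ with $n\ge128\kappa$, and set

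$$T=\Big\lceil 600K\sqrt n\,\ln\big(144\kappa^2(1+64Kn)\big)\Big\rceil=O(\sqrt\kappa\,\ln^2\kappa).$$

The method works in phases, each starting from a common point $w$. A phase samples $n$ agents independently and uniformly, with repetition, and sorts them as $a_1\le\dots\le a_n$. Agent $a_s$ owns the block

$$h_s(x)=\frac1{2M}\Big[f_{a_s}(x)+\langle\nabla F(w)-\nabla f_{a_s}(w),x\rangle+\frac\mu2\|x-w\|^2\Big]. \tag{4}$$

These blocks are $1$-smooth and $\frac1n$-strongly convex.

Each visit to a cluster $P$ is executed by a *host*, the owner of a block drawn uniformly and independently from $P$. A call sends two vectors to the called host and returns two. The four multipliers of the children of $P$ are passed from each host of $P$ to the next. Successive hosts of the root also pass on $x$. Each visit is therefore an endpoint of at most 20 messages.

The sampled agents, the child draws, and the hosts form the *schedule* of the phase. The schedule is independent of the functions, so every agent can generate it from the seed. Call it *admissible* if, for every nonempty proper interval $S$, the number of its messages with exactly one end in $S$ is at most

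$$A\Lambda^3\max\{1,D(S)\}. \tag{5}$$

Here $A$ is the absolute constant of Proposition 3. We denote the resulting algorithm by HMB.

**Initialization:** Every agent sets $w=0$.

**Step 1:** Draw a fresh schedule. If it is not admissible, go to Step 5.

**Step 2:** Compute $\nabla F(w)$ and distribute it over a spanning tree.

**Step 3:** Perform $T$ sweeps on the blocks (4), starting from $x=w$ and zero multipliers.

**Step 4:** Distribute the final $x$ over the spanning tree as the new $w$.

**Step 5:** Start the next phase at Step 1.

## 4 Convergence rate analysis

**Proposition 1 (convergence of the sweeps).** *Let $h_1,\dots,h_n$ be $1$-smooth and $\frac1n$-strongly convex, and let $z$ minimize their sum. Starting from $x(0)$ and zero multipliers, the point after $t$ sweeps satisfies*

$$\mathbb E\|x(t)-z\|^2\le\Big(1-\frac1{600K\sqrt n}\Big)^t\Big(\|x(0)-z\|^2+64K\sum_{s=1}^n\|\nabla h_s(z)\|^2\Big).$$

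**Remark 1.** The difficulty is that consecutive blocks are strongly correlated with the current point. The proof uses independence only among the four children of one cluster. The update (3) cancels the remaining correlation, and the damping pays for its second-order error. Each level loses only a factor $1-\frac1{8K}$. A constant loss per level would instead accumulate to a power of $n$.

**Proposition 2 (progress in one phase).** *Fix $w$, and execute Steps 2 and 3 of HMB with a random schedule, whether or not it is admissible. The final point $x$ satisfies $\mathbb E\Delta(x)\le\frac34\Delta(w)$.*

Both propositions are proved in Appendix 1.

## 5 Communication cost

### Feasible link budgets

**Proposition 3 (traffic across intervals).** *There is an absolute constant $A$ such that, for every order of the agents, a random schedule is admissible with probability at least $19/20$.*

The proof is given in Appendix 1. To pass from intervals to links, we use the following theorem of Räcke [21]; a polynomial-time construction is given in [22]. A family of sets is *laminar* if any two members are nested or disjoint. We write $c(\partial S)=\sum_{e\in\partial S}c_e$.

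**Routing theorem [21,22].** *Every connected undirected graph on $L$ vertices with positive capacities $c_e$ has a laminar family of vertex sets with the following property. Suppose that pairwise demands are given, and that the total demand separated by each member $S$ is at most $c(\partial S)$. Then all demands can be routed simultaneously as a fractional flow with load $O(c_e\log^3L)$ on every edge $e$.*

**Theorem 2 (the cut-set bounds are achievable).** *In the setting of Section 2, let $c_e$ be nonnegative integers on the links such that*

$$c(\partial S)\ge D(S)\qquad\text{for every nonempty proper set }S. \tag{6}$$

*Then HMB, with a suitable order and routing, reaches accuracy $\varepsilon$ in every dimension $N$. On every run, each link $e$ carries at most*

$$O\big(c_e\,\Lambda^6\ln(1/\varepsilon)\big)$$

*vectors. If the graph is a tree, $\Lambda^6$ can be replaced by $\Lambda^3$.*

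*Proof.* By integrality, (6) gives $c(\partial S)\ge\max\{1,D(S)\}$. In particular, the links with $c_e\ge1$ form a connected spanning graph. We use only these links. Apply the routing theorem to them, and order the agents so that every member of the laminar family is an interval.

By (5), an admissible schedule sends at most $A\Lambda^3c(\partial S)$ messages across each member $S$. Its messages therefore have a fractional routing with loads $u_e=O(c_e\Lambda^6)$.

We round this routing as in [24]. Choose one simple path for each message, independently and according to its flow. The resulting load $X_e$ satisfies $\mathbb E\,2^{X_e}\le e^{u_e}$, so

$$\Pr(X_e\ge2u_e+2\log_2L)\le L^{-2}.$$

There are fewer than $L^2$ links. Hence some choice of paths has $X_e=O(c_e\Lambda^6)$ for every $e$. It can be fixed from the schedule without communication. Steps 2 and 4 add at most three vectors per link.

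By Propositions 2 and 3, each phase multiplies the expected gap by at most $\frac34+\frac1{20}=\frac45$. Thus $\lceil5\ln(1/\varepsilon)\rceil$ phases suffice.

On a tree, use a depth-first order. Every link then separates an interval from its complement, and (5) bounds its load directly. ∎

Theorems 1 and 2 together give a link-by-link comparison with every zero-respecting competitor.

**Corollary 1.** *Fix the graph, $M$, and $\mu$. Suppose that a zero-respecting method reaches accuracy $\frac14$ on all problems of Section 2, in all dimensions, while sending at most $B_e\in\mathbb Z_{\ge0}$ vectors over each link $e$. Then HMB reaches accuracy $\varepsilon$ with $O(B_e\Lambda^6\ln(1/\varepsilon))$ vectors on each link.*

*Proof.* Every cut has $B(\partial S)\ge1$. Otherwise, give all agents $\frac\mu2\|x\|^2$ and add a common nonzero linear term inside $S$. The agents outside $S$ must then output $0$, which does not reach accuracy $\frac14$.

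Theorem 1, applied to the smaller side of the cut, now gives

$$2B(\partial S)\ge B(\partial S)+1\ge\frac{\ln2}8D(S).$$

Hence $c_e=24B_e$ satisfies (6). ∎

### Network scalability

We now turn to the deployment model of [1], rescaled to the unit square.

**Corollary 2.** *Place $L\ge120$ agents independently and uniformly in the unit square, with communication range $r_C\ge22\sqrt{\ln L/L}$. With probability at least $1-1/L$, the network has the following property. For every problem of Section 2, HMB reaches accuracy $\varepsilon$ while each agent sends and receives at most*

$$O\Big(\big(1+\sqrt{\kappa/L}\,\big)\Lambda^6\ln(1/\varepsilon)\Big)$$

*vectors, including those that it relays. The same bound holds on a square grid.*

*Proof.* We first recall an isoperimetric inequality: if the points of a square grid are split into two classes, each of size at least $m$, then at least $\sqrt m$ edges join the classes. To see this, let $u$ rows and $v$ columns contain both classes, so that at least $u+v$ edges are cut. If every row or every column is mixed, the claim follows. Otherwise, all unmixed rows and columns belong to one class, because rows and columns intersect. The other class then has at most $uv$ points, so $u+v\ge\sqrt m$.

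On a square grid, $c_e=\lceil\sqrt{\kappa/L}\rceil$ therefore satisfies (6).

For the random network, divide the square into $g^2$ equal square cells, where $g=\lfloor\sqrt{L/(24\ln L)}\rfloor$. Put $d=L/g^2\ge24\ln L$. By Chernoff bounds, all cells contain between $d/2$ and $2d$ agents with probability at least $1-1/L$. Since $\sqrt5/g\le r_C$, agents in the same cell, or in cells sharing a side, are neighbors.

Take a square grid with $\lceil\sqrt{2d}\rceil^2\le3d$ points in each cell. Distribute the points of each cell as evenly as possible among its agents, so that each agent receives between one and six. Let $c_{ij}$ be $\lceil\sqrt{\kappa/L}\rceil$ times the number of grid edges joining points of agents $i$ and $j$. The isoperimetric inequality gives (6), and the budgets at each agent sum to at most $24\lceil\sqrt{\kappa/L}\rceil$. Theorem 2 completes the proof. ∎

Conversely, apply Theorem 1 to the $L$ singletons. It gives one problem on which, for any zero-respecting method, *every* agent makes at least

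$$\frac18\sqrt{\kappa/L}\,\ln\frac1{2L\varepsilon}-1$$

transmissions in expectation. This holds on every graph, even with broadcasting. In this cost measure, a planar network is thus as good as a complete one, up to logarithmic factors.

**Table 1 Vectors per agent per digit on a square grid, omitting logarithmic factors**

| Method | Traffic |
|---|---|
| Optimal gossip methods [3,4], with each $f_i$ strongly convex | $\sqrt{\kappa L}$ |
| Accelerated gradient descent over a spanning tree [3] | $\sqrt\kappa$ |
| HMB | $1+\sqrt{\kappa/L}$ |
| Lower bound for zero-respecting methods | $\sqrt{\kappa/L}$ |

**Remark 2.** With budgets proportional to $\sqrt{\kappa/L}$ on all links, (6) asks that $|\partial S|$ be at least of order $\sqrt{|S|}$ for $|S|\le L/2$. This is the isoperimetric inequality of the plane, so dimension two is the borderline case. On a line, Theorem 1 forces the middle link to carry on the order of $\sqrt\kappa$ vectors per digit, however large $L$ is.

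## 6 Conclusion

For smooth convex local functions with a strongly convex average, the feasible link budgets of zero-respecting methods are described, up to logarithmic factors, by one inequality per cut. A hierarchical multi-block method attains them on every graph. On the planar networks of Corollary 2, it provides the size-independent traffic sought in [1], up to logarithmic factors. Moreover, the cost of ill-conditioning per agent decreases as the network grows.

The results count messages rather than elapsed time, and they require a known static graph. The logarithmic factors and constants have not been optimized. It remains open whether the same budgets are attainable without knowledge of the graph, and whether the lower bound extends to arbitrary protocols with finite-precision messages.

## Appendix 1

### Proof of Theorem 1

First consider one set $S$ of $m\le L/2$ agents, and choose a disjoint set $S'$ of the same size. Put $a=(M-\mu)m/(2L)$, and let $q\in(0,1)$ solve $\mu q=a(1-q)^2$. Then

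$$\ln\frac1q\le\frac{1-q}{\sqrt q}=\sqrt{\frac\mu a}\le\frac2{D(S)}. \tag{7}$$

Choose $N\ge2$ with $q^{2N}\le\varepsilon$. Define $\phi_t(x)=(x_t-x_{t+1})^2$ for $t<N$, and $\phi_N(x)=(1-q)x_N^2$.

Give every agent the function $\frac\mu2\|x\|^2-a(1-q)x_1$. Agents in $S$ add $\frac{M-\mu}4\sum_{t\text{ odd}}\phi_t$, and agents in $S'$ add $\frac{M-\mu}4\sum_{t\text{ even}}\phi_t$. All these functions are $\mu$-strongly convex and $M$-smooth, and

$$F(x)=\sum_{t=1}^NE_t(x)-a(1-q)x_1,\qquad E_t(x)=\frac\mu2x_t^2+\frac a2\phi_t(x).$$

Substitution shows that $x_t^*=q^t$, and hence $\Delta(x)=\sum_tE_t(x-x^*)$. Moreover,

$$E_t(x^*)=\frac a2(1-q)(q^{2t-1}-q^{2t+1})\quad(t<N),\qquad E_N(x^*)=\frac a2(1-q)q^{2N-1}.$$

Thus $\sum_{t>k}E_t(x^*)=q^{2k}\Delta(0)$ for $0\le k<N$. Consequently, for any $k\ge0$, a vector $x$ that vanishes beyond coordinate $k$ satisfies

$$\Delta(x)\ge(q^{2k}-q^{2N})\Delta(0). \tag{8}$$

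Initial segments of coordinates of odd length are closed for the agents outside $S$. Those of positive even length are closed for the agents in $S$. Suppose that $b$ transmissions from $S$ have been received outside $S$. By induction, the vectors held outside $S$ vanish beyond coordinate $2b+1$, and those held in $S$ vanish beyond coordinate $2b+2$.

Let $b$ now be the final count. By (8) and Jensen's inequality, $q^{4\mathbb Eb+4}\le2\varepsilon$. Together with (7), this proves the case $\nu=1$.

For $\nu$ sets, add the corresponding instances on disjoint groups of coordinates. Scale their linear terms so that their initial gaps are equal. The smoothness and strong convexity constants are unchanged, and each instance must be solved to accuracy $\nu\varepsilon$. The same argument gives $q^{4\mathbb Eb+4}\le2\nu\varepsilon$ for each instance. ∎

### Proof of Proposition 1

*Reduction to error variables.* Let $\bar g_Q$ be the average of $\nabla h_s(z)$ over $s\in Q$, so that $\bar g_{\rm root}=0$. For a cluster $Q$ with parent $P$, put $y_Q^*=\bar g_Q-\bar g_P$. These vectors sum to zero over siblings, and sum to $\nabla h_s(z)$ along the path from the root to $s$. Expanding the squares therefore gives

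$$\sum_Q|Q|\,\|y_Q^*\|^2=\sum_s\|\nabla h_s(z)\|^2. \tag{9}$$

Subtract $z$ from all points and $y_Q^*$ from each $y_Q$, and replace $h_s(u)$ by $h_s(z+u)-\langle\nabla h_s(z),u\rangle$. The procedure keeps the same form. We may thus assume that $z=0$ and $\nabla h_s(0)=0$ for all $s$, with initial multipliers $-y_Q^*$. The multipliers of siblings sum to zero initially, and (3) preserves this.

*An inequality for one visit.* Define $W_P=0$ at level $0$. For $P$ of level $j+1$, define

$$W_P=\theta\sum_{Q\text{ child of }P}\Big(W_Q+\frac{8\tau_j^2}{\eta}\|y_Q\|^2\Big).$$

Consider a call $\mathrm{Visit}(P,x,\ell)$ at level $j$, with output $(x',p)$. Let $W_P'$ be the value of $W_P$ afterwards. Write $\ell^{(t)}$ and $p^{(t)}$ for the multiplier and the output of its $t$th block update (2), and set

$$R=\sum_{t=1}^{2^j}\Big(\frac1n\|p^{(t)}\|^2+\frac13\|\ell^{(t)}\|^2\Big).$$

We claim that, conditionally on the state at the call,

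$$\mathbb E\Big[\|x'\|^2+W_P'+\eta\|x'-x\|^2+\eta\|p-x\|^2+\theta^jR\Big]\le\|x\|^2+W_P+2\tau_j\,\mathbb E\langle p,\ell\rangle. \tag{10}$$

At level $0$, put $g=\nabla h_s(p)$. Then $\ell=g+(p-x)$, so

$$\|p\|^2+\|p-x\|^2+2\langle p,g\rangle=\|x\|^2+2\langle p,\ell\rangle.$$

Strong convexity and cocoercivity give $2\langle p,g\rangle\ge\frac1n\|p\|^2+\|g\|^2$. Cauchy–Schwarz gives $\|g\|^2+\frac12\|p-x\|^2\ge\frac13\|\ell\|^2$. Since $2\eta\le\frac12$, inequality (10) follows.

Now assume (10) at level $j$, and let $P$ have level $j+1$. Put $d_k=p_k-x_{k-1}$, and apply (10) to the $k$th child call. The inner product on its right side is

$$\langle p_k,\ell+y_{Q_k}\rangle=\langle p_k,\ell\rangle+\langle d_k,y_{Q_k}\rangle+\langle x_{k-1},y_{Q_k}\rangle.$$

The last term has mean zero. Indeed, $x_{k-1}$ and the sibling multipliers are determined before $Q_k$ is drawn, and those multipliers sum to zero.

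The middle term is canceled by (3), which changes $\frac{8\tau_j^2}\eta\sum_Q\|y_Q\|^2$ by exactly

$$-2\tau_j\langle d_k,y_{Q_k}\rangle+\frac{3\eta}{32}\|d_k\|^2.$$

Write $H=\|d_1\|^2+\|d_2\|^2+\|x_1-x_0\|^2$. Adding the inequalities for the two calls and discarding nonnegative terms on the left gives

$$\mathbb E\Big[\|x_2\|^2+\frac{W_P'}\theta+\frac{29\eta}{32}H+\theta^jR\Big]\le\|x_0\|^2+\frac{W_P}\theta+4\tau_j\,\mathbb E\langle p,\ell\rangle.$$

Multiply by $\theta$ and add $\eta\|x_0\|^2$ to both sides. The damping step gives

$$\theta\|x_2\|^2+\eta\|x_0\|^2=\|x'\|^2+\eta\theta\|x_2-x_0\|^2\ge\|x'\|^2+\eta\|x'-x_0\|^2.$$

Also, $2(p-x_0)=d_1+d_2+(x_1-x_0)$ and $\theta\ge\frac78$, so

$$\|p-x_0\|^2\le\tfrac34H\le\tfrac{29}{32}\theta H.$$

Since $4\theta\tau_j=2\tau_{j+1}$, this proves (10) at level $j+1$.

*A lower bound on $R$ for a sweep.* Condition on the state at the start of a sweep. Let $Y=\sum_Q|Q|\,\|y_Q\|^2$ be computed from the multipliers at that moment.

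Let $\pi_k$ be the probability that a visit reaches a specified descendant $k$ levels below it. Then $\pi_0=1$ and

$$\pi_{k+1}=1-\Big(1-\frac{\pi_k}4\Big)^2=\frac{\pi_k}2\Big(1-\frac{\pi_k}8\Big).$$

Hence $\pi_k\le2^{-k}$, and therefore $\pi_k\ge2^{-k}\big(1-\frac18\sum_{i\ge0}2^{-i}\big)=\frac34\,2^{-k}$.

Each $\ell^{(t)}$ is a sum of $K$ multipliers, one selected at each level. Each summand has mean zero given everything before its selection, including the summands from higher levels. The summands are therefore orthogonal in mean square. A multiplier selected at level $j$ enters $2^j$ block updates.

For each visited cluster of level $j+1$, count only the first selection of its first visit in the sweep. That selection is uniform among four multipliers that have not yet changed. It follows that

$$\sum_t\mathbb E\|\ell^{(t)}\|^2\ge\sum_{j=0}^{K-1}\frac{2^j\pi_{K-j-1}}4\sum_{Q\text{ of level }j}\|y_Q\|^2\ge\frac{3Y}{8\sqrt n}.$$

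The second output $p$ of the root is the average of the $\sqrt n$ vectors $p^{(t)}$. Consequently,

$$\mathbb ER\ge\frac1{\sqrt n}\Big(\mathbb E\|p\|^2+\frac Y8\Big). \tag{11}$$

*Contraction.* Put $V=\|x\|^2+W_{\rm root}$, and let $V'$ be its value after the sweep. The definition of $W$ gives $W_{\rm root}\le64KY$, and we have $\theta^K\ge\frac78$. Apply (10) at the root, where $\ell=0$, and use (11):

$$\begin{aligned}
V-\mathbb EV'&\ge\frac{\mathbb E\|p-x\|^2}{8K}+\frac{7\,\mathbb E\|p\|^2}{8\sqrt n}+\frac{7Y}{64\sqrt n}\\
&\ge\frac{\|x\|^2}{16K\sqrt n}+\frac{7\,W_{\rm root}}{4096K\sqrt n}\ \ge\ \frac V{600K\sqrt n}.
\end{aligned}$$

Iterating, and bounding the initial $V$ by (9), proves the proposition. ∎

### Proof of Proposition 2

For an agent $a$, put $\psi_a(x)=f_a(x)+\langle\nabla F(w)-\nabla f_a(w),x\rangle$. For uniform $a$ and fixed $x$, we have $\mathbb E\psi_a(x)=F(x)$ and, as in [18],

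$$\mathbb E\|\nabla\psi_a(x)\|^2\le4M\big(\Delta(x)+\Delta(w)\big). \tag{12}$$

To verify (12), let $e_a(x)=\nabla f_a(x)-\nabla f_a(x^*)$. Smoothness and convexity give $\mathbb E\|e_a(x)\|^2\le2M\Delta(x)$. It remains to note that $\nabla\psi_a(x)=e_a(x)-\big(e_a(w)-\mathbb Ee_a(w)\big)$.

The sum of the blocks (4) is minimized by

$$z=\arg\min_x\ \frac1n\sum_{s=1}^n\psi_{a_s}(x)+\frac\mu2\|x-w\|^2. \tag{13}$$

*The exact minimizer.* Sorting does not affect $z$, so in this part we take the $a_s$ to be unsorted and independent. Compare $z$ with $v=(w+x^*)/2$ in (13). Symmetry and the strong convexity of $F$ give

$$\mathbb E\psi_{a_1}(z)\le F(v)+\frac\mu2\|v-w\|^2\le F(x^*)+\frac12\Delta(w). \tag{14}$$

Let $z'$ be the minimizer when $a_1$ is replaced by an independent agent $a'$. Subtract the two optimality conditions, and then use the monotonicity of $\nabla\psi_{a'}$ and $\nabla\psi_{a_1}$:

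$$\begin{aligned}
n\mu\|z-z'\|^2&\le\langle\nabla\psi_{a'}(z')-\nabla\psi_{a_1}(z),\,z-z'\rangle\\
&\le\langle\nabla\psi_{a'}(z)-\nabla\psi_{a_1}(z'),\,z-z'\rangle.
\end{aligned}$$

Thus $\|z-z'\|\le(G+G')/(n\mu)$, where $G=\|\nabla\psi_{a_1}(z')\|$ and $G'=\|\nabla\psi_{a'}(z)\|$ have the same distribution. The point $z'$ is independent of $a_1$ and is distributed as $z$. Convexity and (12) therefore give

$$\begin{aligned}
\mathbb EF(z)-\mathbb E\psi_{a_1}(z)&=\mathbb E\big[\psi_{a_1}(z')-\psi_{a_1}(z)\big]\le\mathbb E\big[G\,\|z-z'\|\big]\\
&\le\frac{2\,\mathbb EG^2}{n\mu}\le\frac{8\kappa}n\big(\mathbb E\Delta(z)+\Delta(w)\big).
\end{aligned}$$

Since $8\kappa/n\le\frac1{16}$, combining this with (14) yields $\mathbb E\Delta(z)\le\frac35\Delta(w)$.

*The computed point.* The vectors $\nabla h_s(w)$ are all equal, and the vectors $\nabla h_s(z)$ sum to zero. Hence

$$\sum_s\|\nabla h_s(z)\|^2\le\sum_s\|\nabla h_s(z)-\nabla h_s(w)\|^2\le n\|w-z\|^2.$$

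The objective in (13) has gradient $\nabla F(w)$ at $w$, so

$$\|w-z\|^2\le\|\nabla F(w)\|^2/\mu^2\le2M\Delta(w)/\mu^2.$$

Apply Proposition 1 conditionally on the sample. By the choice of $T$,

$$\mathbb E\|x-z\|^2\le\frac{\mathbb E\|w-z\|^2}{144\kappa^2}\le\frac{\Delta(w)}{72M}.$$

Finally, $\|\nabla F\|^2\le2M\Delta$ implies that $\sqrt\Delta$ is $\sqrt{M/2}$-Lipschitz. Minkowski's inequality gives

$$\mathbb E\Delta(x)\le\Big(\sqrt{\tfrac35}+\tfrac1{12}\Big)^2\Delta(w)\le\tfrac34\Delta(w).\qquad∎$$

### Proof of Proposition 3

Put $b=\lceil\log_2(20L^2(8K+2))\rceil=O(\Lambda)$, and fix an interval $S$ of agents. Because the sample is sorted, the blocks owned in $S$ form an interval $I$. Its length $m$ is binomial with mean $n|S|/L$. Markov's inequality for $2^m$ gives

$$\Pr\big(m\ge2n|S|/L+b\big)\le2^{-b}. \tag{15}$$

Now condition on the sample. Charge each message crossing $S$ to the visit at its end inside $S$, and let $Q$ be the cluster of that visit. The hosting block at this end lies in $Q\cap I$. Unless $Q$ is the root, the hosting block at the other end lies in the parent of $Q$ and outside $I$.

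So $Q$ is either the root or a child of a cluster that meets $I$ without being contained in it. Call such clusters $Q$ *relevant*. Since $I$ is an interval, there are at most eight per level, and at most $8K+1$ in total.

Let $Z_Q$ count the visits to $Q$, over all $T$ sweeps, whose hosting block lies in $I$. At most $20\sum_{Q\text{ relevant}}Z_Q$ messages cross $S$. If $Q$ has level $j$, then

$$\mathbb EZ_Q=T\,2^{j-K}\,\frac{|Q\cap I|}{4^j}\le\frac T{\sqrt n}\min\Big\{2^j,\frac m{2^j}\Big\}.$$

Summing two geometric series gives

$$\sum_{Q\text{ relevant}}\mathbb EZ_Q\le32\,T\sqrt{m/n}. \tag{16}$$

For concentration, let $Z^{(k)}$ be the contribution to $Z_Q$ from one visit to the ancestor $k$ levels above $Q$. Put $u_k=\mathbb E\,2^{Z^{(k)}}-1$. Then

$$u_0=\frac{|Q\cap I|}{|Q|}\le1,\qquad u_{k+1}=\Big(1+\frac{u_k}4\Big)^2-1=\frac{u_k}2\Big(1+\frac{u_k}8\Big).$$

This gives first $u_k\le(9/16)^k$, and then $u_k\le e^{2/7}2^{-k}u_0\le2\cdot2^{-k}u_0$. The draws in different sweeps are independent, so $\mathbb E\,2^{Z_Q}\le\exp(2\,\mathbb EZ_Q)$. Therefore

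$$\Pr(Z_Q\ge3\,\mathbb EZ_Q+b)\le2^{-b}. \tag{17}$$

There are at most $L^2$ intervals. With probability at least $19/20$, none of the events in (15) and (17) occurs for any of them. In that case, by (16), the number of messages crossing each interval $S$ is at most

$$20\Big(96\,T\sqrt{\frac{2|S|}L+\frac bn}+(8K+1)b\Big)=O\Big(\Lambda^3\max\Big\{1,\sqrt{\frac{\kappa|S|}L}\Big\}\Big).$$

This is (5) when $|S|\le L/2$. If $|S|>L/2$, its complement is a union of at most two intervals, and every message crossing $S$ crosses one of them. Applying the bound to those intervals completes the proof. ∎
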